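# The Worst-Case False Discovery Rate of Knockoffs Drawn Independently from Full Conditionals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The nonparametric Bayesian knockoff generator of Martens, Banerjee, Qi and Shi draws each knockoff independently from the conditional distribution of its feature given the others. For dependent features, such copies are generally not exchangeable with the originals, even when the conditionals are exact. This paper determines how much false discovery rate (FDR) control survives. Suppose that the conditionals are exact and that the features have a density with a conditional independence graph of maximum degree $\Delta$.

(a) The knockoff+ filter can fail, however small the target $q$. For $\Delta\ge3$, its limiting FDR with the lasso signed max statistic is at least $(\Delta-2)/(\Delta+1)$ in a suitable Gaussian linear model.

(b) A rule that counts every knockoff entering the model has FDR at most $3.5(\Delta+1)q$, for any sample size, dimension and outcome. This requires that deleting columns which have not yet entered leaves the earlier entries unchanged, as holds for forward selection and for lasso paths without ties. The worst-case FDR of this rule is $(1+o(1))\min(1,\Delta q)$ as $\Delta\to\infty$, uniformly in $q$, and the lasso attains this order and constant.

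(c) Discarding discoveries adjacent to a selected knockoff lowers the worst-case inflation from $\Delta$ to $\sqrt\Delta$, up to a factor of order $\sqrt{\log\Delta}$.

The bounds extend, with explicit additive errors, to independently fitted densities and to mixtures with sparse components.

## 1 INTRODUCTION

Studies with many candidate predictors usually report a short list of features, and control of the FDR limits the share of that list that is spurious. Knockoff filtering (Barber and Candès, 2015; Candès et al., 2018) achieves this by making each feature compete with a synthetic copy. Its guarantee requires that swapping any features with their copies leaves the joint distribution unchanged. Copies with this property can be hard to sample.

Martens et al. (2021) fit a Gaussian Dirichlet process mixture (GDPM) to the features. Their Algorithm 1 then draws each knockoff entry independently from its fitted full conditional distribution. Blain et al. (2024) proposed a generator of the same parallel type, built from nodewise regressions. Each such copy is a perfect substitute for its own feature, but this is weaker than joint exchangeability (see, e.g., Reyero-Lobo et al., 2026). The Gaussian knockoffs of Liu and Rigollet (2019) have the same one-feature conditionals, and are valid because their coordinates are suitably correlated. We ask what FDR one obtains when the coordinates are left independent.

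Existing robustness results do not answer this question. Barber et al. (2020) assume exchangeability under the estimated model, and Fan et al. (2025) assume a close coupling with valid knockoffs. Li and Candès (2021) treat conditional randomization p-values, computed feature by feature, under assumptions on their dependence. Zhang (2026) shows that the knockoff+ threshold can fail for general score vectors with symmetric margins, and gives corrections that need information on the joint law of the null signs.

We show that the answer depends on how the knockoffs are counted. The usual filter counts a knockoff only when it beats its own original, and its FDR need not tend to zero with $q$. The older device of counting all selected pseudo-variables (Wu et al., 2007; Weinstein et al., 2017) loses only a factor determined by the degree of the graph, and we find this factor to first order. To our knowledge, these are the first finite-sample FDR bounds for this generator that allow an arbitrary outcome and any sample size.

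Section 2 describes the generator and three selection rules. Section 3 gives the failure of knockoff+ and the finite-sample bounds, and Section 4 gives the worst cases. Section 5 treats fitted densities and mixtures. Section 6 discusses limitations, and the appendix contains the proofs.

## 2 FULL CONDITIONAL KNOCKOFF GENERATOR

### 2.1 Model and Knockoff Generation

The $n\times p$ feature matrix $\mathbf X$ has columns $X_1,\dots,X_p$ and a Lebesgue density. The outcome $Y$ is arbitrary, and the null set is $H_0=\{j:Y\perp X_j\mid X_{-j}\}$.

Let $G$ be a graph on the features such that the law of $X_j$ given $X_{-j}$ depends only on the neighbors of $j$. Its maximum degree is at most $\Delta$, and we put $d=\Delta+1$. We write $\mathcal N[S]$ for a set $S$ together with its neighbors.

> **Algorithm 1** (Martens et al., 2021, with exact conditionals). Given $(\mathbf X,Y)$, independently for $j=1,\dots,p$, draw $\widetilde X_j$ from the conditional distribution of $X_j$ given $X_{-j}$.

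Suppose that a row $x$ is centered Gaussian with covariance $\Sigma=\Omega^{-1}$. Then $\tilde x_j=x_j-(\Omega x)_j/\Omega_{jj}+\Omega_{jj}^{-1/2}\epsilon_j$, with independent standard normal $\epsilon_j$. Hence $\operatorname{Var}\tilde x_j=\Sigma_{jj}$, $\operatorname{Cov}(\tilde x_j,x_j)=\Sigma_{jj}-1/\Omega_{jj}$, and for $j\ne k$,
$$
\operatorname{Cov}(\tilde x_j,x_k)=\Sigma_{jk},\qquad \operatorname{Cov}(\tilde x_j,\tilde x_k)=\Sigma_{jk}+\frac{\Omega_{jk}}{\Omega_{jj}\Omega_{kk}}. \tag{1}
$$
Exchangeability therefore fails whenever $\Omega$ is not diagonal. We still call the copies knockoffs.

### 2.2 Feature Rankings

A *column* is a vector in $\mathbb R^n$ together with its feature index. A *ranking* $\sigma$ assigns to each finite set $\mathcal C$ of columns an ordering $\sigma(\mathcal C)$, measurably. It may use $Y$, but it is not told which columns are knockoffs. It is *hereditary* if

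> **(H)** whenever $h$ is an initial segment of $\sigma(\mathcal C)$ and $h\subseteq\mathcal C'\subseteq\mathcal C$, $h$ is also an initial segment of $\sigma(\mathcal C')$.

We need (H) only almost surely, for subsets of the originals, the knockoffs and finitely many further draws from Algorithm 1. Rankings with this weaker property are also called hereditary.

Marginal screening, forward stepwise selection and orthogonal matching pursuit are hereditary when ties are broken by a fixed order. The lasso ranks columns by the largest penalty at which they enter, and columns that never enter are appended in a fixed order. For any loss, including the Cox loss, this ranking is hereditary if the minimizer is unique and columns enter one at a time. Section 7.5 verifies these conditions for squared error and logistic loss when $Y$ has a conditional density or mass function given $\mathbf X$.

### 2.3 Selection Rules

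The **knockoff+ filter** computes an antisymmetric statistic $W_j$ for each feature. It reports $\{j:W_j\ge\tau\}$ for the smallest $\tau$ among the nonzero $|W_j|$ such that
$$1+\#\{j:W_j\le-\tau\}\le q\,\#\{j:W_j\ge\tau\}.$$
Martens et al. use the lasso signed max (LSM) and the lasso coefficient difference (LCD). The LSM is the larger entry penalty of $X_j$ and $\widetilde X_j$, with positive sign if $X_j$ enters first. The LCD is the difference of their absolute coefficients. We scale the squared error loss by $1/(2n)$.

For the other two rules, rank all $2p$ columns. Let $\widehat S_t$ and $\widetilde S_t$ index the originals and the knockoffs among the first $t$, and let $N_t=|\widetilde S_t|$.

- The **counting rule** reports $\widehat S_t$ for the largest $t$ with $1+N_t\le q|\widehat S_t|$.
- The **pruned rule** does the same with $\widehat S_t^\circ=\widehat S_t\setminus\mathcal N[\widetilde S_t]$ in place of $\widehat S_t$.

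Each rule reports nothing if no threshold qualifies. The counting rule is the literal reading of the FDR estimate displayed in Section 4 of Martens et al., although they present that formula as knockoff+.

## 3 ROBUSTNESS OF THE GENERATOR IN FINITE SAMPLES

Theorem 1 of Martens et al. asserts that the FDR of knockoff+ is at most $q+\epsilon$ once enough unlabeled observations are available. Its proof combines $L_1$-consistency of the fitted density with the bound of Barber et al. (2020). That bound assumes exchangeability under the fitted model, which (1) rules out for Algorithm 1. The conclusion fails as well.

**Theorem 1.** *Let $q\in(0,1)$, and apply knockoff+ to the output of Algorithm 1.*

*(a) For every $\Delta\ge3$ there is a Gaussian linear model with unit-variance features and maximum degree $\Delta$ in which the LSM gives*
$$\liminf_{n\to\infty}\mathrm{FDR}\ge\frac{\Delta-2}{\Delta+1}.$$
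*The same holds for the LCD at a suitable fixed positive penalty.*

*(b) Let the rows be independent $N(0,\Sigma)$ with $\Sigma_{jk}=0.5^{|j-k|}$, and let $Y$ be independent standard normal noise. The LCD with a penalty $\lambda_n=o(n^{-1/2})$ gives $\lim_{p\to\infty}\liminf_{n\to\infty}\mathrm{FDR}=1$.*

In (a), the knockoff of a non-null feature enters just after its original, so the filter does not count it. By (1), its presence then favors every neighboring null over that null's own copy. Our main result shows that, for a hereditary ranking, the total damage is bounded in terms of the number of knockoffs that have entered. Write $V_t=|\widehat S_t\cap H_0|$ and $V_t^\circ=|\widehat S_t^\circ\cap H_0|$.

**Theorem 2.** *In the setting of Section 2.1, for every hereditary ranking,*
$$
E\max_t\frac{V_t}{1+N_t}\le\min\left\{3.5\,d,\ d+C\sqrt{d\log 2d}\right\},\qquad
E\max_t\frac{V_t^\circ}{1+N_t}\le C\sqrt{d\log 2d},
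$$
*where $C$ is an absolute constant. The FDRs of the counting and pruned rules are at most $q$ times these respective bounds.*

The last sentence holds because the false discovery proportion (FDP) of the counting rule is at most $qV_t/(1+N_t)$ at the chosen $t$, and similarly for the pruned rule. Any other data-dependent $t$ satisfying the rule's inequality is covered too. In particular, the counting rule at level $q/(3.5d)$ has FDR at most $q$, and using it requires only a bound on the degree.

The key step is an exponential inequality, Lemma 2 in the appendix. It plays the role that independent null signs play in Katsevich and Ramdas (2020). Its proof adapts the random deletion argument of Clarkson and Shor (1989) and the encoding of decision lists by Lovett et al. (2020). We combine the resulting bounds by coloring the graph, as in Janson (2004).

## 4 WORST-CASE STUDY

Let $F(\Delta,q)$ be the supremum of the FDR of the counting rule over all $n$ and $p$, all models of Section 2.1 with maximum degree at most $\Delta$, and all hereditary rankings. Define $F^\circ(\Delta,q)$ in the same way for the pruned rule.

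**Theorem 3.** *Let $q\in(0,1)$.*

*(a) For $\Delta\ge3$,*
$$
\frac{\Delta-2}{\Delta+2}\min(1,\Delta q)\le F(\Delta,q)\le\min\left\{1,\ \big(d+C\sqrt{d\log2d}\big)q\right\}.
$$
*The lower bound already holds for the lasso in Gaussian linear models with unit-variance features. Thus $F(\Delta,q)/\min(1,\Delta q)\to1$ as $\Delta\to\infty$, uniformly in $q$.*

*(b) For $d\ge144$,*
$$\tfrac18\min(1,q\sqrt d)\le F^\circ(\Delta,q)\le\min\left\{1,\ Cq\sqrt{d\log2d}\right\}.$$

To first order, then, a selected knockoff can bring in one false discovery per neighbor, and no more. Part (b) shows that discarding these neighbors does not restore the nominal level. A knockoff also carries information when it fails to enter.

## 5 FITTED DENSITIES AND GAUSSIAN MIXTURES

A mixture usually has a complete conditional independence graph, even if its components are sparse. When the components are well separated, their graphs are what matters.

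Let the rows be independent with density $f=\sum_kw_kf_k$, and let $G$ be a graph for every $f_k$ in the sense of Section 2.1. Suppose that Algorithm 1 uses the conditionals of a density $\hat f$ fitted independently of $(\mathbf X,Y)$. Write $f_{k,-j}$ for the marginal of $f_k$ without coordinate $j$, and put
$$
\varepsilon_{\rm fit}=np\,E\|\hat f-f\|_1,\qquad
\varepsilon_{\rm mix}=n\sum_{j=1}^p\sum_{k<l}\sqrt{w_kw_l}\int\sqrt{f_{k,-j}\,f_{l,-j}}.
$$

**Proposition 1.** *Replacing $f$ by $\hat f$ in Algorithm 1 changes the FDR of any rule by at most $\varepsilon_{\rm fit}$. For hereditary rankings, the FDR bounds of Theorem 2 hold with the additive term $\varepsilon_{\rm fit}+\varepsilon_{\rm mix}$.*

For fixed $n$ and $p$, the failures in Theorem 1 therefore persist under every $L_1$-consistent fit, while the bounds of Theorem 2 are recovered. Only the true components need to be sparse. The fitted GDPM components need not be.

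For example, Martens et al. simulate $n=200$ rows with $p=240$ from $\frac12N(\mathbf 1,\Sigma)+\frac12N(-\mathbf 1,\Sigma)$, where $\Sigma_{jk}=0.5^{|j-k|}$. Here $\Delta=2$, and
$$\mathbf 1^\top\Sigma_{-j,-j}^{-1}\mathbf 1=\mathbf 1^\top\Omega\mathbf 1-(\Omega\mathbf 1)_j^2/\Omega_{jj}\ge 242/3-1/3>80.$$
Each integral in $\varepsilon_{\rm mix}$ is therefore below $e^{-40}$, so $\varepsilon_{\rm mix}<10^{-12}$.

## 6 DISCUSSION

Independent draws from the full conditionals do not support the knockoff+ filter. They do support a counting rule, whose worst-case inflation is asymptotically the maximum degree.

These are worst-case results, and they do not contradict favorable simulations for particular designs. Running the counting rule at level $q/(3.5d)$ requires at least $3.5d/q$ discoveries, so valid knockoffs remain preferable when they are available. We have not analyzed the LCD with a cross-validated penalty, or a density fitted to the labeled rows themselves. For the pruned rule, a gap of order $\sqrt{\log\Delta}$ remains. Our lower bound for that rule uses a specially built ranking, and the lasso may do better.

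## 7 APPENDIX

### 7.1 Two Exponential Inequalities

Let $h$ be a sequence of columns with $\sigma(h)=h$. By (H), every initial segment of a ranking has this property. A column $c\notin h$ *disturbs* $h$ if $h$ is not an initial segment of $\sigma(h\cup\{c\})$.

**Lemma 1.** *Such a sequence $h\subseteq\mathcal C$ is an initial segment of $\sigma(\mathcal C)$ if and only if no column of $\mathcal C\setminus h$ disturbs it. A column that disturbs $h$ also disturbs every such extension of $h$ that does not contain it.*

*Proof.* The "only if" part and the last sentence follow directly from (H). Conversely, suppose that $\sigma(\mathcal C)$ first departs from $h=(c_1,\dots,c_t)$ at position $i$, where it has a column $c\ne c_i$. By (H), $\sigma(h\cup\{c\})$ begins with $(c_1,\dots,c_{i-1},c)$. Since $\sigma(h)=h$, we have $c\notin h$, and $c$ disturbs $h$. ∎

Fix an integer $m\ge0$. For the analysis only, draw $m$ further independent copies of each feature from Algorithm 1. We call them *spares*, and they are not given to the ranking. All the columns are distinct almost surely.

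Let $h_t$ be the first $t$ ranked columns, each marked as an original or a knockoff. Feature $j$ is *exposed* at time $t$ if $j\in\mathcal N[\widetilde S_t]$ or one of its spares disturbs $h_t$. By Lemma 1, an exposed feature stays exposed. Define:

- $D_t^I$, the number of exposed features in a set $I$;
- $A_t^I$, the number of unexposed features in $I\cap\widehat S_t$;
- $\Phi_t$, the number of features $j\notin\widetilde S_t$ with a spare that disturbs $h_t$.

We omit the superscript when $I=H_0$. The definitions give
$$
D_t\le dN_t+\Phi_t,\qquad V_t^\circ\le A_t+\Phi_t,\qquad V_t\le dN_t+V^\circ_t. \tag{2}
$$

Write $\widetilde X_k=\psi_k(\mathbf X,\zeta_k)$, where the $\zeta_k$ are independent uniform variables and $\psi_k$ uses only the neighbors of $k$. Let $I\subseteq H_0$ be an independent set of $G$. For $j\in I$, let $\mathcal B_j$ be the unordered set consisting of $X_j$, $\widetilde X_j$ and the spares of $j$. Let $\mathcal G_I$ be generated by $Y$, $X_{-I}$, $(\zeta_k)_{k\notin I}$ and $(\mathcal B_j)_{j\in I}$.

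**Lemma 2.** *For $0<s<1$, the process*
$$M_t^I=\{1+(m+1)s\}^{A_t^I}(1-s)^{D_t^I}$$
*is adapted to the filtration generated by $\mathcal G_I$ and $h_t$. It satisfies $EM_T^I\le1$ for every stopping time $T\le2p$ of this filtration.*

*Proof.* For $j\in I$, the law of $X_j$ given $(X_{-j},Y)$ is its full conditional, which depends only on $X_{-I}$. Given $(X_{-I},Y)$, the columns $X_j$, $j\in I$, are therefore independent, and each has the same law as its copies.

Condition on $\mathcal G_I$. The pairs $\xi_j=(X_j,\widetilde X_j)$, $j\in I$, are now independent, and $\xi_j$ is uniform over the ordered pairs of distinct members of $\mathcal B_j$. The vector $\xi$ determines all $2p$ marked columns.

None of these $2p$ columns disturbs $h_t$. Hence a spare of $j\in I$ disturbs $h_t$ exactly when some member of $\mathcal B_j\setminus h_t$ does. This proves that $M_t^I$ is adapted.

Let $\mathcal L$ be the finite set of possible values of $h_T$. No member of $\mathcal L$ is an initial segment of another. For $h\in\mathcal L$, let $E_h=\{h_T=h\}$. Let $D(h)$ and $A(h)$ be the subsets of $I$ counted by $D_T^I$ and $A_T^I$ on $E_h$.

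Fix $J\subseteq I$ and modify the set of marked columns in two steps. First delete all knockoffs with index in $\mathcal N[J]$. Then, for each $j\in J$, include all members of $\mathcal B_j$, marked as originals. The modified set depends only on $\xi_{I\setminus J}$. Let $F_h$ be the event that its ranking begins with the marked sequence $h$. These events are disjoint as $h$ ranges over $\mathcal L$.

Suppose that $J\cap D(h)=\emptyset$ and that $E_h$ occurs. No knockoff in $h$ has been deleted, and all marks in $h$ are unchanged. No added column disturbs $h$, because $J$ is unexposed. By Lemma 1, $F_h$ occurs.

On $E_h$, moreover, the original of each $j\in J\cap A(h)$ is the particular member of $\mathcal B_j$ that appears in $h$. These requirements have probability $1/(m+2)$ each, and are independent of one another and of $\xi_{I\setminus J}$. Thus
$$P(E_h)\le(m+2)^{-|J\cap A(h)|}P(F_h).$$
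Summing over $h$ gives
$$
\sum_{h\in\mathcal L}P(E_h)\,\mathbf 1\{J\cap D(h)=\emptyset\}\,(m+2)^{|J\cap A(h)|}\le1.
$$
Now average over a random $J$ that contains each member of $I$ independently with probability $s$. Since $A(h)$ and $D(h)$ are disjoint, the average of the left side is $E(M_T^I\mid\mathcal G_I)$. ∎

For the second inequality, let $\mathcal B_j'$ be the unordered set consisting of $\widetilde X_j$ and the spares of $j$. Let $\mathcal G'$ be generated by $\mathbf X$, $Y$ and all the $\mathcal B_j'$.

**Lemma 3.** *For $m\ge1$ and $0<s<1$, the process $M'_t=(1+s/m)^{\Phi_t}(1-s)^{N_t}$ is adapted to the filtration generated by $\mathcal G'$ and $h_t$. It satisfies $EM'_T\le1$ for every stopping time $T\le 2p$ of this filtration.*

*Proof.* Given $\mathcal G'$, the knockoffs are independent and uniform on the sets $\mathcal B_j'$. A feature $j\notin\widetilde S_t$ is counted in $\Phi_t$ exactly when some member of $\mathcal B'_j$ disturbs $h_t$, so $M_t'$ is adapted.

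Define $\mathcal L$ and $E_h$ as before, and let $\Phi(h)$ be the set counted by $\Phi_T$ on $E_h$. Fix $J\subseteq\{1,\dots,p\}$ and delete the knockoffs with index in $J$. Let $F_h$ be the event that the ranking of the remaining columns begins with $h$. These events are disjoint and do not depend on the deleted knockoffs.

If $h$ contains no knockoff with index in $J$, then $E_h\subseteq F_h$ by (H). On $E_h$, the knockoff of each $j\in J\cap\Phi(h)$ must also avoid a disturbing member of $\mathcal B'_j$. Hence
$$P(E_h)\le\{m/(m+1)\}^{|J\cap\Phi(h)|}P(F_h).$$
Sum over $h$ and average over $J$ as in Lemma 2. ∎

We use two consequences of these lemmas. First, differentiating at $s=0$ gives
$$
(m+1)EA_T^I\le ED_T^I,\qquad E\Phi_T\le m\,EN_T. \tag{3}
$$
Second, let $\mathcal E$ be the maximum over $t$ of $\log M_t^I$, or of $\log M'_t$. Stopping at the first crossing of a level gives $P(\mathcal E\ge x)\le e^{-x}$, and so
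$$
E\max(a,\mathcal E)\le a+e^{-a}\qquad(a\ge0). \tag{4}
$$
By convexity, (4) also holds for any average of such variables, whatever their dependence.

### 7.2 Proof of Theorem 2

Partition $H_0$ into $d$ independent sets, some possibly empty. Let $\bar{\mathcal E}$ be the average of $\max_t\log M_t^I$ over these sets. For all $t$,
$$
A_t\log\{1+(m+1)s\}\le D_t\log\frac1{1-s}+d\,\bar{\mathcal E}. \tag{5}
$$

**The bound $3.5d$.** Take $m=0$ and $s=3/5$. Since $V_t\le A_t+D_t$ and $D_t\le dN_t$, (5) gives
$$
V_t\log1.6\le d(N_t\log4+\bar{\mathcal E})\le d(1+N_t)\max(\log4,\bar{\mathcal E}).
$$
Now apply (4), noting that $(\log4+1/4)/\log1.6<3.5$.

**The remaining bounds.** Take $m\ge1$, and let $\Phi^*=\max_t\Phi_t/(1+N_t)$. Lemma 3 with $s=1/2$, together with $\log(1+1/(2m))\ge1/(3m)$, gives $\Phi^*\le3m\max(\log2,\mathcal E)$. By (4), $E\Phi^*\le4m$.

We next bound $A_t/(1+N_t)$, starting with the times at which $N_t\ge d$. Take $s=1/(m+1)$ in (5), so that $\log\{1/(1-s)\}\le1/m$. By (2), at all such times,
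$$
\frac{A_t}{1+N_t}\le\frac1{\log2}\left(\frac{d+\Phi^*}{m}+\bar{\mathcal E}\right).
$$
The right side has expectation at most $1.5(d/m+5)$.

For the earlier times, let $T_r$ be the first time at which $N_t=r$, or $2p$ if there is none. Let $A_t^*$ count the nulls in $\widehat S_t$ that were unexposed at the moment their original entered. This count is nondecreasing, and $A_t\le A_t^*$.

Apply the first inequality in (3) with $I=\{j\}$, stopping at the earlier of $T_r$ and the entry of $X_j$. Sum over $j\in H_0$, and use (2) and the second inequality in (3). This gives
$$
(m+1)EA^*_{T_r}\le ED_{T_r}\le(d+m)r.
$$
If $N_t<d$, let $r\in\{1,2,4,\dots\}$ be the least power of two with $r\ge1+N_t$. Then $t\le T_r$ and $r<2d$, and $A_t/(1+N_t)\le2A^*_{T_r}/r$. At most $\log_2d+2$ values of $r$ can occur. Adding all the contributions,
$$
E\max_t\frac{V_t^\circ}{1+N_t}\le4m+1.5\left(\frac dm+5\right)+2\left(\frac dm+1\right)(\log_2d+2).
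$$
The choice $m=\lceil\sqrt{d\log2d}\,\rceil$ makes this at most $C\sqrt{d\log2d}$. The remaining bound for $V_t$ follows from (2). ∎

### 7.3 Proofs of Theorems 1(a) and 3(a)

**One block.** Let $\ell=\Delta-2$. Let $Z_1,Z_2$ be independent standard normal variables, and put $U=(Z_1+Z_2)/\sqrt2$. Independently, let $e_0,\dots,e_\ell$ be jointly Gaussian and standard, with common correlation $-1/(2\ell)$. Define
$$
Q=\rho U+\sqrt{1-\rho^2}\,e_0,\qquad L_i=\rho'U+\sqrt{1-\rho'^2}\,e_i\quad(1\le i\le\ell),
$$
where $\rho=0.8$ and $\rho'=0.795$. The block consists of the $\Delta+1$ features $Z_1,Z_2,Q,L_1,\dots,L_\ell$. It contributes $U+Q$ to the outcome, so the $L_i$ are null.

The precision matrix of $(e_0,\dots,e_\ell)$ has positive off-diagonal entries. Therefore
$$\omega=\Omega_{L_iQ}/(\Omega_{L_iL_i}\Omega_{QQ})>0.$$
Put $\kappa=\operatorname{Cov}(Q,\widetilde Q)$ and $r=\operatorname{Cov}(L_i,Q)$. Since $\kappa$ is the variance of the conditional mean of $Q$ given the other features, $\kappa\ge\rho^2$. Also $r\le\rho^2$.

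By (1), the covariance with $U$ is $\rho$ for $Q$ and $\widetilde Q$, and $\rho'$ for $L_i$ and $\widetilde L_i$. It lies in $[0,1/\sqrt2]$ for $Z_i$ and $\widetilde Z_i$.

**The population lasso path.** The covariance matrix of the features and knockoffs is positive definite, so the solution is unique and continuous in the penalty $\lambda$. Write $c(v)$ for the covariance of a variable $v$ with the residual. The optimality conditions are $|c(v)|\le\lambda$ for all $v$, with $c(v)=\lambda\operatorname{sign}(b_v)$ whenever the coefficient $b_v$ is nonzero.

For $\lambda\ge\rho+1$ the solution is zero. For $\rho<\lambda<\rho+1$, only $Q$ is active, and the residual is $U+(\lambda-\rho)Q$. Indeed, $c(Q)=\lambda$, and every other $v$ satisfies
$$|c(v)|\le\rho+(\lambda-\rho)|\operatorname{Cov}(v,Q)|<\lambda.$$

Next give $(Q,\widetilde Q)$ the coefficients $(1+b,b)$, so that the residual is $U-b(Q+\widetilde Q)$. By (1),
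$$
c(Q)=c(\widetilde Q)=\rho-b(1+\kappa)=:\lambda,\qquad c(L_i)=\rho'-2br,\qquad c(\widetilde L_i)=c(L_i)-b\omega.
$$
The value $c(L_i)$ reaches $\lambda$ at
$$b^*=\frac{\rho-\rho'}{1+\kappa-2r}\le\frac{0.005}{0.36}<0.014.$$
For $0\le b\le b^*$ we have $\lambda>0.77$, while $|c(Z_i)|$ and $|c(\widetilde Z_i)|$ are at most $1/\sqrt2+2b<0.74$. Both $c(L_i)$ and $c(\widetilde L_i)$ are at least $\rho'-2b>0$.

These coefficients therefore solve the lasso down to the penalty $\lambda^*$ corresponding to $b^*$. Because $\omega>0$, all of $Z_i,\widetilde Z_i,\widetilde L_i$ satisfy $|c(v)|<\lambda$ for every $\lambda\ge\lambda^*$.

Choose $\lambda_1<\lambda^*$ so close to $\lambda^*$ that these strict inequalities hold for all $\lambda\ge\lambda_1$, and that $b_Q>b_{\widetilde Q}>0$ at $\lambda_1$. By uniqueness and symmetry, the $L_i$ have equal coefficients at $\lambda_1$. These coefficients are nonzero. Otherwise the conditions for $Q$ and $\widetilde Q$ would force the preceding formula with $b>b^*$, and then $c(L_i)>\lambda_1$.

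**The sample lasso path.** Take $g$ independent blocks, and add $K$ independent standard normal features with coefficient one. Let the outcome be the sum of all contributions plus standard normal noise. The population problem separates. The $K$ extra features enter at $\lambda=1>\lambda_1$, and their knockoffs never enter.

Fix $g$ and $K$, and let $n\to\infty$. By strong convexity, the sample coefficients and residual covariances converge to their population values in probability, uniformly in $\lambda$. With probability tending to one, the following statements hold:

- The columns with entry penalty above $\lambda_1$ are exactly $Q,\widetilde Q,L_1,\dots,L_\ell$ in every block, together with the $K$ extra features.
- All of these columns are active at $\lambda_1$.
- In every block, $Q$ enters before $\widetilde Q$ and has the larger absolute coefficient at $\lambda_1$.

**Theorem 1(a).** Take $K=0$ and $g\ge1/q$. For the LSM, the statistics with $|W_j|>\lambda_1$ are those of $Q$ and the $L_i$ in each block, and all are positive. For the LCD at $\lambda_1$, the same features have positive statistics and the rest have zero. In both cases knockoff+ reports all $g\ell$ nulls. There are $p=g(\ell+3)$ features, so the FDP is at least $\ell/(\ell+3)=(\Delta-2)/(\Delta+1)$.

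**Theorem 3(a).** Let $K$ be the least nonnegative integer with $g(\ell+1)+K\ge(1+g)/q$. The counting inequality holds at $\lambda_1$, where $g$ knockoffs have entered. The rule stops there or later, so it reports all $g\ell$ nulls among the $p=g(\ell+3)+K$ features. Letting $n\to\infty$ and then $g\to\infty$,
$$
F(\Delta,q)\ge\frac{\Delta-2}{\max(\Delta+1,\ q^{-1}+2)}\ge\frac{\Delta-2}{\Delta+2}\min(1,\Delta q).
$$
The lasso is hereditary here by Section 7.5. The upper bound is Theorem 2. ∎

### 7.4 Proofs of Theorems 1(b) and 3(b)

**Theorem 1(b).** For fixed $p$, the lasso differs from least squares by $O_P(\lambda_n)$. Its coefficients, multiplied by $\sqrt n$, therefore converge in distribution to a centered Gaussian vector $(b,\tilde b)$. The covariance of this vector is the precision matrix of a row $(x,\tilde x)$, which has the quadratic form
$$
x^\top\Omega x+\sum_k\Omega_{kk}\Big(\tilde x_k+\sum_{j\ne k}\Omega_{kj}x_j/\Omega_{kk}\Big)^2.
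$$
Here $\Omega$ is tridiagonal, with off-diagonal entries $-2/3$. Its diagonal entries are $5/3$, except for $4/3$ at the two ends.

It follows that $\operatorname{Var}\tilde b_j\le5/3$ for all $j$, and that $\operatorname{Var}b_j=11/5$ for $3\le j\le p-2$. Also, $b_j$ is independent of $\tilde b_j$, and pairs $(b_j,\tilde b_j)$ spaced at least three apart are mutually independent.

Put $u=\sqrt{(10/3)\log p}$. A union bound gives $P(\max_j|\tilde b_j|\ge u)\to0$. On the other hand, for $3\le j\le p-2$,
$$
P(|b_j|-|\tilde b_j|>u)\ge P(|b_j|>u+1)\,P(|\tilde b_j|<1)=p^{-25/33+o(1)}.
$$
So, with probability tending to one, more than $1/q$ limiting statistics exceed $u$ and all exceed $-u$. This is an open event, so the portmanteau theorem applies. On this event the filter makes a discovery, and every discovery is false. ∎

**Theorem 3(b).** Take $n=1$ and $g$ independent blocks of $d$ features, each block forming a clique. With probability $w=d^{-1/2}$, all features in a block are negative. Otherwise exactly one, chosen uniformly, is positive. The absolute values are independent and uniform on $(0,1)$. Add $K=\lceil3g/(q\sqrt d)\rceil$ independent uniform features, and let $Y$ be the vector of their values. The block features are then the nulls.

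Rank the columns in three stages:

1. the extra columns that equal the corresponding coordinate of $Y$, in a fixed order;
2. block by block, the largest positive column, if there is one;
3. all remaining columns, in a fixed order.

This ranking satisfies (H).

Suppose that a block has a positive original. Only that feature's knockoff can be positive, and this has probability
$$\frac{(1-w)/d}{w+(1-w)/d}\le d^{-1/2}.$$
So each block contributes an original in stage 2 with probability at least $1-2d^{-1/2}$. Let $V_0$ be the number of blocks that do.

With probability tending to one as $g\to\infty$, we have $1+g-V_0\le3g/\sqrt d$. At the end of stage 2, at most $g-V_0$ knockoffs have entered, and the $K$ extra features are unpruned. The pruned inequality therefore holds at that time, and the rule stops then or later.

Let $R$ and $V$ be the numbers of discoveries and of false discoveries at the stopping time. Each knockoff prunes at most one of the $V_0$ originals, and at most $qR$ knockoffs have entered. Since $R\le V+K$, we get $V\ge V_0-q(V+K)$. Hence
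$$
\mathrm{FDP}\ge\frac V{V+K}\ge\frac{V_0-qK}{V_0+K}\ge\frac{1-6/\sqrt d}{1+3/(q\sqrt d)}-o(1).
$$
For $d\ge144$, the last fraction is at least $\frac18\min(1,q\sqrt d)$. The upper bound is Theorem 2. ∎

### 7.5 The Lasso Is Hereditary

Suppose that minimizers are unique and that positive entry penalties are distinct. Let $h$ be an initial segment of $\sigma(\mathcal C)$, and let $\lambda'$ be the entry penalty of the next column, or zero if no further column enters. For $\lambda>\lambda'$, the solution is supported on $h$. It is therefore also the solution on any $\mathcal C'$ with $h\subseteq\mathcal C'\subseteq\mathcal C$. This gives (H).

Now take squared error or logistic loss, and let $Y$ have a conditional density given $\mathbf X$ with respect to a fixed $\sigma$-finite measure. Given $Y$, the originals, knockoffs and spares have a joint Lebesgue density. They are therefore in general position almost surely. For a differentiable, strictly convex loss, general position implies that the lasso solution is unique at every positive penalty (Tibshirani, 2013). The solution is then continuous in the penalty.

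It remains to exclude ties. Suppose that columns $c$ and $c'$ both enter at $\lambda_0>0$, and let $S$ be the set of columns that enter earlier. Let $r_\lambda$ be the negative gradient of the loss, with respect to the linear predictor, along the lasso path on $S$. Put
$$\gamma_\lambda(x)=\sup_{\mu\ge\lambda}|\langle x,r_\mu\rangle|/\mu.$$
The optimality conditions give $\gamma_{\lambda_0}(c)=\gamma_{\lambda_0}(c')=1$.

Fix $Y$ and the columns in $S$. The function $\gamma_\lambda(x)$ is monotone in $\lambda$ and positively homogeneous in $x$. A monotone function takes at most countably many values more than once. So on each ray from the origin, all but countably many $c$ determine $\lambda_0$ uniquely. The column $c'$ must then lie in a set that meets each ray at most once, and such a set has measure zero. A union over the finitely many choices of $S$, $c$ and $c'$ completes the proof. ∎

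### 7.6 Proof of Proposition 1

For each $j$, the expected total variation distance between the full conditionals of $f$ and $\hat f$ is at most
$$\tfrac12\|f-\hat f\|_1+\tfrac12\|f_{-j}-\hat f_{-j}\|_1\le\|f-\hat f\|_1.$$
Coupling all $np$ entries proves the first assertion.

With exact conditionals, Algorithm 1 can be run as follows. For entry $(i,j)$, draw a component label $z_{ij}$ from its conditional law given row $i$ without coordinate $j$. Then sample from the full conditional of that component.

Compare this with a generator that draws a single label $z_i$ given all of row $i$, and uses it for every $j$. Conditionally on $z=(z_i)$, the second generator is Algorithm 1 for a distribution with graph $G$. Since $z\perp Y\mid\mathbf X$, every null remains null given $z$. Theorem 2 therefore applies to the second generator.

Given row $i$ without coordinate $j$, the labels $z_i$ and $z_{ij}$ are independent and identically distributed. With $a_k=w_kf_{k,-j}$,
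$$
P(z_{ij}\ne z_i)=\sum_{k\ne l}\int\frac{a_ka_l}{\sum_{k'}a_{k'}}\le\sum_{k<l}\int\frac{2a_ka_l}{a_k+a_l}\le\sum_{k<l}\int\sqrt{a_ka_l}.
$$
The two generators can thus be coupled to agree except with probability $\varepsilon_{\rm mix}$. Since the FDP lies in $[0,1]$, the result follows. ∎
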